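\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lsh}{\mathcal{L}_{\rm shape}}
\newcommand{\Lab}{\mathcal{L}_{\rm abs}}

\title{Viral Load Trajectories with Unknown Time Origins:\\ Minimax Rates and the Choice of Retest Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surveillance produces pairs of viral load measurements with a known gap between them and an unknown time since infection. We find the minimax rates for recovering the mean trajectory from such pairs in continuous time. The error distributions, the dependence within individuals and the distribution of the first testing time are all unknown. We assume errors with constant variance and bounded fourth moments, an $s$-smooth trajectory ($s\ge3$) that descends to a steady state with non-zero slope, and an $(s-1)$-smooth density of the first testing time that is positive at zero. Up to a time shift, the interior of the curve can be estimated at rate $n^{-s/(2s+3)}$, as fast as if that density were known. As a function of time since infection, the curve can be estimated only at rate $n^{-s/(2s+5)}$. Uniformly distributed gaps attain both rates, and no prespecified choice of gaps improves either. With a fixed number of distinct gaps, the risk decreases at most logarithmically. The proofs reduce the problem to the Volterra equation $G^2=k*G$, whose kernel is determined by the mean and variance of the second measurement.
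\end{abstract}

Keywords: Berkson Error, Minimax Rate, Optimal Design, Unknown Time Origin, Volterra Equation

\section{Introduction}

Decisions on isolation and testing depend on how viral load (VL) changes with time since infection. Cohorts that are tested daily measure this curve directly \citep{kissler,hay}, but they are small and costly. Routine records are plentiful. They seldom contain more than two tests per person, and they do not contain the date of infection.

\citet{woodbridge} proposed reconstructing the mean curve from these records. In their model, time takes finitely many values and the measurements are multivariate normal. They proved identifiability through the theory of finite Gaussian mixtures and fitted the model by an EM algorithm. They left two questions open. The first is how to choose the gap $\Delta$ between tests; in their simulations a uniform gap did best. The second is what can be done with data that are far from normal. Both are part of one problem, which is to determine how accurately such pairs can reveal the curve when no parametric form is available.

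Other work on unknown origins uses parametric or semiparametric models \citep{berman,wangratcliffe}, or proves identifiability for noiseless parametric curves \citep{chen}. The distributional registration method of \citet{dreg} is nonparametric, but takes the uniqueness of its population minimizer as an assumption. Results on randomly shifted curves \citep{bigot,alghattas} require each individual's whole curve.

If the first measurement is ignored, our problem is a regression on $\Delta$ with a Berkson error of unknown law. \citet{delaigle} treat such regressions when the law is known. \citet{schennach} proves identifiability and consistency for an unknown law, given a one-to-one regression function and an instrument with independent error. The first test is not such an instrument, since the two errors are correlated and the curve rises and falls. The closest precedent for our method is \citet{wang}, who fits parametric Berkson models to two conditional moments and assumes that these moments identify the parameters. We know of no earlier rate of convergence for the problem studied here.

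This paper gives the exact rates. We assume constant variance and bounded fourth moments. We also assume that the curve is $s$-smooth, $s\ge 3$, until it meets its steady state with non-zero slope, and that the first testing time has an $(s-1)$-smooth density that is positive at zero. Errors are measured in $L^1$ outside a fixed neighbourhood of the infection time. For the shape, a neighbourhood of the recovery time is excluded as well.
\begin{itemize}
\item The shape of the curve, meaning the curve up to a time shift, has minimax rate $n^{-s/(2s+3)}$. The curve as a function of time since infection has minimax rate $n^{-s/(2s+5)}$ (Theorems \ref{thm:upper} and \ref{thm:lower}). With observed infection times the rate would be the usual $n^{-s/(2s+1)}$.
\item Both rates are attained with uniform gaps, for arbitrary error distributions that may change over time. Neither is improved by another prespecified design, or by knowing that the errors are independent standard normal.
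\item With $K$ distinct gaps, the best shape risk is of order $n^{-s/(2s+3)}+K^{-s}$, up to a power of $\log n$ in the second term (Theorem \ref{thm:design}).
\end{itemize}
The second rate also holds, up to a factor $\log n$, when the variance is an unknown quadratic function of the mean. This needs bounds on the coefficients and first tests that precede recovery by a fixed margin. The main tool is a pair of stability estimates for a nonlinear Volterra equation (Lemma \ref{lem:stab}). The equation is singular at the recovery time, and we show that an error made there spreads to the rest of the curve mainly as a time shift. This is why there are two rates.

Section 2 defines the model and Section 3 treats identification. Section 4 constructs the estimator and bounds its risk. Section 5 contains the lower bounds and the choice of gaps. Section 6 discusses limitations. Two auxiliary lemmas are proved in the appendices.

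\section{Model}

Let $\theta(t)$ and $\sigma^2(t)$ be the mean and variance of the outcome, for example $40-{\rm Ct}$, at time $t\ge0$ after infection. Individual $i$ is tested at the unobserved time $X_i\sim Q$ and again at $X_i+\Delta_i$. The data are $(Y_{i1},Y_{i2},\Delta_i)$, $i=1,\ldots,n$, and individuals are independent. The \emph{design} $(\Delta_1,\ldots,\Delta_n)$ is fixed in advance or drawn independently of the individuals. Given $X_i=x$, the two measurements have means $\theta(x)$ and $\theta(x+\Delta_i)$, and variances $\sigma^2(x)$ and $\sigma^2(x+\Delta_i)$. Their joint distribution is otherwise unspecified.

Following \citet{woodbridge}, we assume a steady state: $\theta(t)=b$ and $\sigma^2(t)=a_0$ for $t\ge T$. The recovery time $T$ plays the role of their $d$. Here $T$, $b$ and $a_0$ are unknown.

Some restriction on the errors is necessary. Without one, we could declare everyone infected at the first test and obtain the same data. Our main restriction is that $\sigma^2$ is constant. More generally, we allow
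\begin{equation}\label{eq:quad}
\sigma^2(t)=a_0+a_1\{\theta(t)-b\}+a_2\{\theta(t)-b\}^2
\end{equation}
with unknown coefficients. This is the variance of a mixed model with a random intercept, a random amplitude and homoscedastic measurement error.

It is convenient to run time backward from $T$. Put $g(u)=\theta(T-u)-b$ for $0\le u\le T$. All convolutions are on the half line, so $(g*Q)(u)=\int_{[0,u]}g(u-x)\,Q(dx)$. Let $\lambda=1+a_2$ and $\beta=b+a_1/2$. Under \eqref{eq:quad}, a second measurement $Y$ taken after a gap $\Delta=T-u$ satisfies
\begin{equation}\label{eq:moments}
\E Y=b+(g*Q)(u),\qquad \E(Y-\beta)^2=a_0+a_1^2/4+\lambda\,(g^2*Q)(u).
\end{equation}
Both convolutions are read as zero for $u\le0$. For constant variance, $\lambda=1$ and $\beta=b$.

\section{Model Identification}

In continuous time the data follow an infinite mixture. Even Gaussian location-scale mixtures of this kind need not be identifiable \citep{nguyen}, so the argument from finite mixtures does not carry over. We use two conditions.
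\begin{itemize}
\item \textbf{Condition 1}. The function $\theta$ is continuous, and $\theta>b$ on $(0,T)$.
\item \textbf{Condition 2}. $Q[0,T)=1$, and $Q[0,x]>0$ for every $x>0$.
\end{itemize}
We also use Titchmarsh's convolution theorem \citep[Theorem 4.3.3]{hormander}. It states that if $\mu,\nu$ are locally finite signed measures on $[0,\infty)$, zero is in the support of $\nu$, and $\mu*\nu=0$ on $[0,a)$, then $\mu=0$ on $[0,a)$. We call this \emph{cancelling} $\nu$.

\begin{proposition}\label{prop:id}
Suppose that the law of the second measurement is known for all gaps in $[0,D]$, where $D>T$. Under Conditions 1--2, $(\theta,T,Q)$ is identifiable in each of the following models.
\begin{enumerate}
\item[(a)] The variance has the form \eqref{eq:quad} with $a_2\ne-1$. Near zero, $g(u)=u^\alpha\gamma(u)$ for some unknown $\alpha>0$ and $\gamma\in C^\infty$ with $\gamma(0)>0$.
\item[(b)] The outcome at each time is normal, and $\sigma^2$ is any continuous function.
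\end{enumerate}
\end{proposition}

The proof of (a) combines the cross relation of blind deconvolution \citep{xu} with a comparison argument from the theory of the equation $G^2=k*G$ \citep{okrasinski,askhabov}.

\begin{proof}
The gap $D$ identifies $b$ and $a_0$, and $T=\sup\{\Delta:\E Y>b\}$.

(a) We observe $g*Q$ and $\E(Y-b)^2-a_0=a_1\,g*Q+\lambda\, g^2*Q$. The ratio of the second to the first tends to $a_1$ as $u\downarrow0$. With $G=|\lambda|g$ and $S=Q/|\lambda|$, we therefore observe $G*S$ and $G^2*S$ on $[0,T)$. Let $(\tilde G,\tilde S)$ give the same two functions. Then $G^2*\tilde G*S*\tilde S=G*\tilde G^2*S*\tilde S$, and cancellation gives
\begin{equation}\label{eq:cross}
G^2*\tilde G=G*\tilde G^2\quad\text{on }[0,T).
\end{equation}

We first work on a short interval $[0,u_0]$. Write $\pi_\alpha(u)=u^\alpha/\Gamma(\alpha+1)$, so that $\pi_\alpha*\pi_{\alpha'}=\pi_{\alpha+\alpha'+1}$. Call a measure $c\delta_0+\rho$ a \emph{unit} if $c>0$ and $\rho$ is a continuous function. By the Neumann series, units form a group under convolution. For an integer $N>\alpha$, a change of variable shows that $\pi_{N-\alpha-1}*G$ is $u^N$ times a smooth function that is positive at zero. By Taylor's formula, it equals $\pi_N$ convolved with a unit. Cancelling $\pi_{N-\alpha-1}$ shows that $G$ is $\pi_\alpha$ convolved with a unit. Likewise $G^2$ is $\pi_{2\alpha}$ convolved with a unit. Hence
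\[
G^2=k*G\ \text{ on }[0,u_0],\qquad k(u)\sim cu^{\alpha-1}\ \text{ as }u\downarrow0,\quad c>0.
\]
Define $\tilde k$ from $\tilde G$ in the same way. Cancelling $G*\tilde G$ in \eqref{eq:cross} gives $k=\tilde k$, so $\alpha=\tilde\alpha$. Shrink $u_0$ so that $k>0$, and let $R=\sup_{(0,u_0]}\tilde G/G<\infty$. Then $\tilde G^2=k*\tilde G\le R\,k*G=RG^2$. Thus $R^2\le R$ and $\tilde G\le G$. By symmetry, $\tilde G=G$ on $[0,u_0]$.

Now suppose that $w=\tilde G-G$ vanishes on $[0,a]$, where $u_0\le a<T$. Extend $k$ by zero. On $[0,a+\delta]$ with $\delta<\min(u_0,T-a)$, equation \eqref{eq:cross} gives
\[
G*k*w=G^2*w=G*\{(G+\tilde G)w\}.
\]
Hence $(G+\tilde G)w=k*w$. Since $G(a)>0$ and $\int_0^\delta k\to0$, taking suprema shows that $w=0$ on $[a,a+\delta]$ for small $\delta$. It follows that $G=\tilde G$ on $[0,T]$. Cancelling $G$ gives $S=\tilde S$, and the total mass of $S$ is $1/|\lambda|$. This determines $g$ and $Q$.

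(b) Take $z=-\rho(1+\mathrm{i})$ with $\rho>0$, so that $z^2$ is purely imaginary. Then
\[
\E e^{z(Y-b)-z^2a_0/2}=\int e^{z\{\theta(x+\Delta)-b\}+z^2\{\sigma^2(x+\Delta)-a_0\}/2}\,Q(dx).
\]
The integrand has modulus $e^{-\rho\{\theta(x+\Delta)-b\}}$, and it equals one if $x+\Delta\ge T$. For $\Delta>0$ the integral therefore tends to $Q[T-\Delta,\infty)$ as $\rho\to\infty$. This identifies $Q$. Cancelling $Q$ in $g*Q$ identifies $g$.
\end{proof}

The exception $a_2=-1$ is real, and it is the case of binary test results. Let the outcome be $1\{t<T-U\}$, with $U$ independent of $X$. The data depend only on $U+X$. If $U$ and $X$ are uniform on $[0,T/2]$ and $[0,T/3]$, exchanging their laws changes $\theta$ and leaves the law of the data unchanged.

\section{A minimum distance estimator}

\subsection{Model constraints and the upper bounds}

Fix $s\ge3$, a margin $t_0\in(0,1/10]$ and a constant $L\ge1$. The $C^s$ norm is the usual H\"older norm, in which the derivative of order $\lceil s\rceil-1$ has H\"older exponent $s-\lceil s\rceil+1$. Time is scaled so that $T$ is known to lie in $[1,2]$.
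\begin{itemize}
\item \textbf{Condition 3}. $\|\theta\|_{C^s[0,T]}\le L$, and $\theta(t)-b\ge t(T-t)/L$ on $[0,T]$.
\item \textbf{Condition 4}. $Q$ has a density $q$ on $[0,T]$, with $\|q\|_{C^{s-1}[0,T]}\le L$ and $q(0)\ge1/L$.
\item \textbf{Condition 5}. $\E Y_{i2}^4\le L$ for every value of the gap.
\end{itemize}
Condition 3 allows the curve to start at the baseline and to have several modes. It forces a non-zero slope at $T$, as when log VL declines linearly to a detection limit. The bound on $q(0)$ corresponds to the requirement $q_1>0$ of \citet{woodbridge}.

Let $\cP$ be the set of models that satisfy Conditions 3--5 and have constant variance. Let $\cP'$ be the set of models that satisfy Conditions 3--5 and \eqref{eq:quad}, with $|a_1|\le L$, $1/L\le1+a_2\le L$ and $Q[0,T-t_0]=1$. The two losses are
\[
\Lab=\int_{t_0}^{3}|\hat\theta(t)-\theta(t)|\,dt,\qquad
\Lsh=\min_{|\tau|\le t_0/2}\int_{t_0}^{T-t_0}|\hat\theta(t)-\theta(t+\tau)|\,dt.
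\]
Note that $\Lsh\le\Lab$. From now on $n\ge2$, and $c,C$ denote positive constants that depend only on $(s,L,t_0)$. We write
\[
\ell=n^{-1/(2s+3)},\qquad h=n^{-1/(2s+5)},\qquad \eps=\ell^s.
\]
A design in $[0,3]$ is \emph{spread} if every closed subinterval of length $\ell$ contains at least $n\ell/4$ of the gaps.

\begin{theorem}\label{thm:upper}
Suppose that the design is spread, or that the gaps are independent and uniform on $[0,3]$. There is an estimator for which
\[
\sup_{\cP}\E\Lsh\le Cn^{-s/(2s+3)}\qquad\text{and}\qquad\sup_{\cP}\E\Lab\le Cn^{-s/(2s+5)}.
\]
There is also an estimator for which $\sup_{\cP'}\E\Lab\le Cn^{-s/(2s+5)}\log n$.
\end{theorem}

\subsection{Stability}

Put $G=\lambda g$ and $p=q/\lambda$. By \eqref{eq:moments}, the data carry direct information on
\begin{equation}\label{eq:MV}
A=G*p,\qquad B=G^2*p,\qquad M=A',\qquad V=B'.
\end{equation}
Let $L_1=4L^2/t_0$. For $v\in[1/2,2]$, let $\cG_v$ be the set of pairs $(G,p)$ of functions on $[0,v]$ with
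\[
G(0)=0,\quad G(u)\ge u/L_1,\quad p(0)\ge1/L_1,\quad \|G\|_{C^s}\le L_1,\quad\|p\|_{C^{s-1}}\le L_1.
\]
The true pair belongs to $\cG_v$ when $v\le T-t_0/4$. For two pairs in $\cG_v$, write $w=\tilde G-G$, $\delta M=\tilde M-M$, $\delta V=\tilde V-V$, and
\[
D_0=\int_0^v\big(|\delta M|+|\delta V|\big)\,du,\qquad
D_1=\int_0^v\Big(\frac{|\delta M|}{u}+\frac{|\delta V|}{u^2}\Big)du.
\]

\begin{lemma}\label{lem:stab}
Any two pairs in $\cG_v$ satisfy the following bounds.
\begin{enumerate}
\item[(a)] $\|w\|_1\le CD_1$.
\item[(b)] There is $\zeta$ with $|\zeta|\le CD_1$ and $\int_{t_0/2}^v|w-\zeta G'|\le C(D_0+D_1^{3/2})$.
\item[(c)] $\|1*(\tilde p-p)\|_1\le CD_1$.
\end{enumerate}
\end{lemma}

Part (b) says that, after a time shift is removed, the singular weights in $D_1$ enter only at higher order.

\begin{proof}
Let $c_0=G'(0)\ge1/L_1$, and let $k$ solve the linear Volterra equation $c_0k+G''*k=(G^2)''$. Gronwall's inequality bounds $k$. Since $G''$ is Lipschitz, the equation then gives $|k'|\le C$. Also $k(0)=2c_0$. Integrating twice gives $G^2=k*G$, and hence $B=k*A$. Define $\tilde k$ from $\tilde G$, and put $f=(\tilde k-k)*\tilde G$. Subtracting the equations for $\tilde G$ and $G$ gives
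\begin{equation}\label{eq:w}
(G+\tilde G)w=k*w+f.
\end{equation}
Moreover, $\tilde p*f=(\tilde k-k)*\tilde A=(\tilde B-B)-k*(\tilde A-A)$. Differentiation gives $\tilde p(0)f+\tilde p'*f=\delta V-k*\delta M$. By Gronwall's inequality,
\[
|f(u)|\le C\Big\{|\delta V(u)|+\int_0^u(|\delta M|+|\delta V|)\Big\}.
\]
Fubini's theorem now yields
\begin{equation}\label{eq:f}
\|f\|_1\le CD_0,\qquad\int_0^v u^{-2}|f|\,du\le CD_1.
\end{equation}

(a) The claim is symmetric in the two pairs, so assume $\tilde G'(0)\ge c_0$. Then $G+\tilde G\ge2c_0u-Cu^2$ and $G+\tilde G\ge2u/L_1$. Together these give $2c_0/(G+\tilde G)\le1/u+C$. Let $W=1*w$ and $\Omega=1*|w|$. We have $k*w=2c_0W+k'*W$ and $|k'*W|\le Cu\,\Omega$. Thus \eqref{eq:w} implies
\[
\Omega'\le\Big(\frac1u+C\Big)\Omega+\frac{C|f|}{u},\qquad\text{that is,}\qquad
\Big(\frac{\Omega}{u}\Big)'\le C\,\frac{\Omega}{u}+\frac{C|f|}{u^2}.
\]
Since $w(0)=0$, the ratio $\Omega/u$ tends to zero at the origin. Gronwall's inequality and \eqref{eq:f} give $\Omega(v)\le CD_1$.

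(b) No ordering of the slopes is assumed here. Fix a small constant $a\le t_0/2$. Set $\zeta=W(a)/G(a)$ and $Z=W-\zeta G$. Then $Z(0)=Z(a)=0$ and $Z'=w-\zeta G'$. Differentiating $G^2=k*G$ gives $2GG'=k*G'$. Subtracting $\zeta$ times this identity from \eqref{eq:w}, we obtain
\begin{equation}\label{eq:Z}
2GZ'=2c_0Z+k'*Z+f_1,\qquad f_1=f-w^2.
\end{equation}
Because $|c_0/G-1/u|\le C$, it follows that
\[
\Big|\Big(\frac Zu\Big)'\Big|\le\frac{CH(u)}{u^2},\qquad H(u)=u|Z(u)|+\int_0^u|Z|+|f_1(u)|.
\]
Integrating backward from $a$ gives $|Z(u)|\le Cu\int_u^ax^{-2}H(x)\,dx$ for $u\le a$. By Fubini's theorem,
\[
\int_0^a|Z|\le C\int_0^aH\le Ca\int_0^a|Z|+C\|f_1\|_1,
\]
where $C$ does not depend on $a$. Choosing $a$ small gives $\int_0^a|Z|\le C\|f_1\|_1$.

On $[a,v]$ the function $G$ is bounded below, so \eqref{eq:Z} gives
\[
|Z'(u)|\le C\Big\{\int_a^u|Z'|+\|f_1\|_1+|f_1(u)|\Big\}.
\]
Hence $\int_a^v|Z'|\le C\|f_1\|_1$. Finally, $w(u)^2=2\int_0^uww'\le C\|w\|_1$, so $\|w^2\|_1\le C\|w\|_1^{3/2}$. Also $|\zeta|\le C\|w\|_1$. Part (a) and \eqref{eq:f} complete the argument.

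(c) With $S=1*(\tilde p-p)$ we have $\delta M=\tilde G'(0)S+\tilde G''*S+p(0)w+p'*w$. Gronwall's inequality gives $\|S\|_1\le C(\|\delta M\|_1+\|w\|_1)\le CD_1$.
\end{proof}

\subsection{Estimation}

We need two auxiliary facts. The first says that $V$ is better approximated by polynomials near zero, where its weight in $D_1$ is large. Let $r=2\lceil s\rceil$.

\begin{lemma}\label{lem:poly}
Suppose that $G(0)=0$ and $\|G\|_{C^s},\|p\|_{C^{s-1}}\le L_1$ on $[0,v]$, where $v\le2$. Then $M(0)=V(0)=0$, $M'(0)=G'(0)p(0)$ and $|V'(x)|\le Cx$. For each $u\in[0,v)$ there are polynomials $P_M,P_V$ of degree less than $r$, with coefficients bounded by $C$, such that
\[
|M(x)-P_M(x)|\le C(x-u)^s,\qquad|V(x)-P_V(x)|\le Cx(x-u)^s\qquad(u\le x\le v).
\]
\end{lemma}

In particular, $P_M$ and $P_V$ agree with $M$ and $V$ to first order at $u$.

The second fact concerns local polynomial fits. Order the gaps of a spread design and deal the individuals in turn into three subsamples. Fix one subsample, a bandwidth $l\ge\ell$, and a point $t$ such that $I=[t-(2r+2)l,\,t-l]\subset[0,3]$.

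\begin{lemma}\label{lem:fit}
For large $n$ there is a polynomial $\Pi=\Pi_{t,l}[Z]$, linear in the responses $Z_i$ with $\Delta_i\in I$, that has the following property. Suppose that the $Z_i$ are independent with variances at most $C$, and that $|\E Z_i-P(\Delta_i)|\le\delta$ for a polynomial $P$ of degree at most $r$. Then, for $j=1,2$ and any constant $J$,
\[
\Big\{\E\sup_{|x-t|\le Jl}|\Pi^{(j)}(x)-P^{(j)}(x)|^2\Big\}^{1/2}\le C_J\,l^{-j}\{\delta+(nl)^{-1/2}\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The estimator will be bounded by $C$, so we may take $n$ large. By the Dvoretzky--Kiefer--Wolfowitz inequality, uniform gaps are spread except with probability $2e^{-cn\ell^2}$. We may therefore fix a spread design. Write $Y_i=Y_{i2}$. If any step below is undefined, set $\hat\theta=0$. Conditions 3--4 give $M'(0)=g'(0)q(0)\ge m_0:=L^{-2}$.

\medskip\noindent\textbf{Step 1: baseline and recovery time.}
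Use the first subsample. Let $\hat b$ be the average response at gaps of at least $2$, clipped to $[-L,L]$. Then $\E(\hat b-b)^2\le C/n$. For $j\ell\le2$, let $\bar Y_j$ be the average response at gaps in $[j\ell,(j+1)\ell]$. Let $\hat t$ be the largest $j\ell$ with $\bar Y_j-\hat b>\ell^2$.

Let $\cA_0$ be the event that $|\hat b-b|$ and all $|\bar Y_j-\E\bar Y_j|$ are at most $\ell^2/2$. Since $(n\ell)^{-1}=\ell^{2s+2}$, Chebyshev's inequality gives $\Pr(\cA_0^c)\le C\ell^{2s-3}\le C\eps$. We have $A(u)\ge m_0u^2/4$ near zero. Hence, for a constant $J$, the event $\cA_0$ implies $T-J\ell\le\hat t<T$.

Let $\hat T$ minimize $|\Pi'|$ over $[\hat t,\hat t+J\ell]$, where $\Pi=\Pi_{\hat t,\ell}[Y]$. Take $P(x)=b+\int_0^{T-x}P_M$, with $P_M$ from Lemma \ref{lem:poly} at $u=0$. Then $P'(T)=0$, and $|P'(x)|\ge m_0|x-T|/2$ for $|x-T|\le J\ell$. On $\cA_0$ it follows that
\[
|\hat T-T|\le\frac4{m_0}\sup_{[\hat t,\hat t+J\ell]}|\Pi'-P'|.
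\]
On $\cA_0$ there are at most $J+1$ possible values of $\hat t$. Apply Lemma \ref{lem:fit} to each of them, with $\delta=C\ell^{s+1}$, and add the bounds. Clip $\hat T$ to $[1,2]$, and put $\eta=\hat T-T$ and $\cA=\cA_0\cap\{|\eta|\le\ell\}$. We obtain
\begin{equation}\label{eq:eta}
\E(\eta^21_{\cA_0})\le C\eps^2,\qquad\Pr(\cA^c)\le C\eps+C\eps^2/\ell^2\le C\eps.
\end{equation}
The complement of $\cA$ contributes at most $C\eps$ to either risk. We work on $\cA$ from now on.

\medskip\noindent\textbf{Step 2: the centre $\beta$.}
For $\cP$, set $\hat\beta=\hat b$. For $\cP'$, use the second subsample. Put $U[Z]=\Pi_{\hat T,h}[Z]''(\hat T)$, and let $\hat\beta$ be $U[Y^2]/(2U[Y])$ clipped to $[-2L,2L]$, with $\hat\beta=0$ if $U[Y]=0$.

Before clipping, $\hat\beta-\beta=U[Y^2-2\beta Y]/(2U[Y])$. The mean of $Y^2-2\beta Y$ is a constant plus $B(T-\Delta)$. Condition on the first subsample, and apply Lemma \ref{lem:poly} at $u=0$ and Lemma \ref{lem:fit} with $\delta=Ch^{s+2}$. Since $(nh^5)^{-1/2}=h^s$ and $|P_V'(-\eta)|\le C|\eta|$, the numerator has root mean square at most $C(h^s+|\eta|)$. In the same way, $U[Y]$ is within $Ch^{s-1}$ of $P_M'(-\eta)\ge3m_0/4$ in root mean square. Thus $\Pr(U[Y]<m_0/2)\le Ch^{2s-2}\le Ch^s$. For $e=|\eta|+|\hat\beta-\beta|$ we conclude that
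\begin{equation}\label{eq:e}
\E(e^21_\cA)\le C\eps^2\ \text{ in }\cP,\qquad\E(e1_\cA)\le Ch^s\ \text{ in }\cP'.
\end{equation}

\medskip\noindent\textbf{Step 3: the functions $M$ and $V$.}
Use the third subsample and condition on the first two. Let $v=\hat T-t_0/2$. For $u\in[0,v]$ put $l(u)=\ell\{3/(u+h)\}^{2/(2s+3)}$, which lies in $[\ell,2h]$. Define
\[
\hat M(u)=-\Pi_{\hat T-u,\ell}[Y]'(\hat T-u),\qquad
\hat V(u)=-\Pi_{\hat T-u,l(u)}[(Y-\hat\beta)^2]'(\hat T-u).
\]
Write $l=l(u)$. In the window of $\hat V(u)$, the variable $x=T-\Delta$ lies in $[u,u+(2r+3)l]$. There the mean response is a constant plus $B(x)+2(\beta-\hat\beta)A(x)$. By Lemma \ref{lem:poly} on $[0,T]$, a primitive of $S=P_V+2(\beta-\hat\beta)P_M$ approximates this mean within $C(u+h+e)l^{s+1}$. By Lemma \ref{lem:fit}, the root mean square of $\hat V(u)-S(u-\eta)$ is at most
\[
C\{(u+h+e)l^s+(nl^3)^{-1/2}\}.
\]
Since $|V'(u)|+|M(u)|\le Cu$, we also have $|S(u-\eta)-V(u)|\le Ce(u+h)$. The same argument applies to $\hat M$ with $S=P_M$. Substituting the bandwidths, and writing $\kappa=3/(2s+3)$, we find
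\begin{equation}\label{eq:rms}
\begin{split}
\{\E|\hat M(u)-M(u)|^2\}^{1/2}&\le C(\eps+e),\\
\{\E|\hat V(u)-V(u)|^2\}^{1/2}&\le C\{\eps(u+h)^\kappa+e(u+h)\}.
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 4: minimum distance.}
Define the norms
\[
N_0(\phi,\psi)=\int_0^v(|\phi|+|\psi|)\,du,\qquad
N_1(\phi,\psi)=\int_0^v\Big\{\frac{|\phi|}{u+h}+\frac{|\psi|}{(u+h)^2}\Big\}du.
\]
Let $N=N_0/\eps+N_1/h^s$ for $\cP$, and $N=N_1/h^s$ for $\cP'$. Choose $(\tilde G,\tilde p)\in\cG_v$ that minimizes $N(\tilde M-\hat M,\tilde V-\hat V)$ up to an additive error of one. The true pair belongs to $\cG_v$, so
\[
\Lambda:=N(\delta M,\delta V)\le1+2N(\hat M-M,\hat V-V).
\]
Note that $\eps h^{\kappa-1}=h^s$ and $\eps\log n\le Ch^s$. By \eqref{eq:rms} and Minkowski's inequality, the norms $N_0$ and $N_1$ of $(\hat M-M,\hat V-V)$ have conditional root mean squares at most $C(\eps+e)$ and $C(h^s+e\log n)$. With \eqref{eq:e}, this gives
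\begin{equation}\label{eq:Lambda}
\E(\Lambda^21_\cA)\le C\ \text{ in }\cP,\qquad\E(\Lambda1_\cA)\le C\log n\ \text{ in }\cP'.
\end{equation}

We next pass from $N_1$ to $D_1$. Their weights are comparable on $[h,v]$. By Lemma \ref{lem:poly} at zero, $\delta V=P+O(u^{s+1})$, where $P$ has degree less than $r$ and a double zero at the origin. Equivalence of norms on such polynomials, followed by rescaling, gives $\int_0^hu^{-2}|P|\le Ch^{-2}\int_0^h|P|$. Therefore
\[
\int_0^hu^{-2}|\delta V|\le Ch^{-2}\int_0^h|\delta V|+Ch^s.
\]
Similarly, $\delta M$ is a polynomial vanishing at zero plus $O(u^s)$, and so $\int_0^hu^{-1}|\delta M|\le Ch^{-1}\int_0^h|\delta M|+Ch^s$. Thus
\begin{equation}\label{eq:D}
D_1\le C(\Lambda+1)h^s,\qquad\text{and in }\cP\text{ also}\quad D_0\le\Lambda\eps.
\end{equation}

\medskip\noindent\textbf{Step 5: the trajectory.}
For $\cP$, put $\hat\mu=1$. For $\cP'$, let $\hat\mu$ be the average of $1*\tilde p$ over $[v-t_0/4,v]$. The true function $1*p$ equals $1/\lambda$ on that interval, so Lemma \ref{lem:stab}(c) gives $|\hat\mu-1/\lambda|\le CD_1$. For $t\ge t_0$ define
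\[
\hat\theta(t)=\hat b+\hat\mu\,\tilde G\big((\hat T-t)_+\big).
\]
By Lemma \ref{lem:stab}(a), $\Lab\le C(D_1+|\eta|+|\hat b-b|)$. Both bounds on $\E\Lab$ follow from \eqref{eq:eta}, \eqref{eq:Lambda} and \eqref{eq:D}.

For the shape in $\cP$, take $\zeta$ from Lemma \ref{lem:stab}(b). If $t\in[t_0,T-t_0]$, then $u=\hat T-t$ lies in $[t_0/2,v]$. When $|\zeta|\le t_0/4$, we have
\[
G(u)+\zeta G'(u)=\theta(t-\eta-\zeta)-b+O(\zeta^2).
\]
The shift $\tau=-\eta-\zeta$ is admissible, and it gives
\[
\Lsh\le C(D_0+D_1^{3/2}+|\hat b-b|).
\]
When $|\zeta|>t_0/4$, we have $D_1\ge c$, and the same inequality holds because the loss is bounded. Since $h^{3s/2}\le\eps$, \eqref{eq:Lambda} and \eqref{eq:D} give $\E\Lsh\le C\eps$.
\end{proof}

\section{Optimality}

\subsection{Performance of any method}

The estimator above uses the first test only to start the clock. We now show that neither the first measurement nor a normal likelihood improves the rates. Throughout this section, $L$ exceeds a constant that depends only on $s$.

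\begin{theorem}\label{thm:lower}
For every design and every estimator based on $(Y_{i1},Y_{i2},\Delta_i)_{i\le n}$,
\[
\sup_{\cP\cap\cP'}\E\Lsh\ge cn^{-s/(2s+3)},\qquad\sup_{\cP\cap\cP'}\E\Lab\ge cn^{-s/(2s+5)}.
\]
Both bounds hold when the errors are known to be independent standard normal. The first also holds when $Q$, $T$ and $b$ are known.
\end{theorem}

All models below have $b=0$ and independent standard normal errors. Fix a $C^\infty$ density $q$ on $[0,\infty)$ that equals a constant $q_0$ on $[0,1/8]$, is positive on $[0,1/2)$, and vanishes from $1/2$ on. Adding individuals cannot increase the minimax risk, so we may take $n$ large.

For a given gap, let $\mu=(\theta(X),\theta(X+\Delta))$, which will lie in $[0,3]^2$. Relative to the standard bivariate normal law, the observed pair has density $\E F_y(\mu)$ at $y$, where $F_y(\mu)=\exp(y\cdot\mu-|\mu|^2/2)$. Both $1/F_y$ and $\|F_y\|_{C^3}$ are at most $e^{C(1+|y|)}$ on $[0,3]^2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get for any two models
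\begin{equation}\label{eq:KL}
|\E F(\tilde\mu)-\E F(\mu)|\le\delta\ \text{ for all smooth $F$ with }\|F\|_{C^3}\le1
\quad\Longrightarrow\quad{\rm KL}\le C\delta^2.
\end{equation}
Below, $F_1(x)$ and $F_2(x)$ denote the partial derivatives of $F$ at $(\theta(x),\theta(x+\Delta))$, where $\theta$ is the unperturbed curve.

\begin{proof}
\textbf{Shape.} Take $T=1$ and a non-zero smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$. For $\omega\in[-1,1]^m$ put
\begin{equation}\label{eq:bumps}
\theta_\omega(t)=(1-t)_++\gamma m^{-s}\sum_{j=1}^m\omega_j\,\psi\big(m(4t-1)-j+1\big).
\end{equation}
The bumps lie in $[1/4,1/2]$. For a small constant $\gamma$, these curves satisfy Condition 3 and are strictly decreasing on $[0,1]$.

Let $S$ be the sum of the shape losses of one function against $\theta_\omega$ and $\theta_{\omega'}$, attained at shifts $\tau$ and $\tau'$. Then $\int_{t_0}^{1-t_0}|\theta_\omega(t+\tau)-\theta_{\omega'}(t+\tau')|\,dt\le S$. On $[0.6,0.8]$ the integrand equals $|\tau-\tau'|$, so $|\tau-\tau'|\le5S$. The curves are Lipschitz, and hence
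\begin{equation}\label{eq:sep}
S\ge c\|\theta_\omega-\theta_{\omega'}\|_1\ge c\gamma m^{-s-1}\|\omega-\omega'\|_1.
\end{equation}

Let $\phi=\theta_\omega-\theta_0$. Replacing $\theta_0$ by $\theta_\omega$ changes $\E F(\mu)$ by
\[
\int_0^\infty\{F_1(x)\phi(x)+F_2(x)\phi(x+\Delta)\}q(x)\,dx+O(\gamma^2m^{-2s}).
\]
The primitive of $\phi$ is bounded by $C\gamma m^{-s-1}$, and $F_1q$ and $F_2q$ are Lipschitz. Integration by parts bounds the change by $C\gamma m^{-s-1}$, uniformly in $\Delta$. Take $m=\lceil64/\ell\rceil$. By \eqref{eq:KL}, the divergence of the whole sample under $\theta_\omega$ from that under $\theta_0$ is at most $Cn\gamma^2m^{-2s-2}\le C\gamma^2m$.

The Varshamov--Gilbert bound provides at least $2^{m/8}$ points of $\{0,1\}^m$ at mutual distance at least $m/8$. For small $\gamma$, Fano's inequality shows that every test among them has average error probability at least $1/2$ \citep[Chapter 2]{tsybakov}. By \eqref{eq:sep}, the risk is at least $cm^{-s}$.

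\medskip\noindent\textbf{Time origin.}
By averaging over $T\in[1,2]$, choose $T$ so that the expected number of gaps in $(T-h,T)$ is at most $nh$. Let $\theta(t)=(T-t)_+$. Write $Q$ for the distribution function of $q$, extended by $Q(x)=q_0x$ for $x<0$. Choose a smooth function $\xi$ on $[0,\infty)$ with
\[
\xi(0)=1,\qquad\xi=0\text{ on }[1,\infty),\qquad\int\xi(x)\,dx=\int x\xi(x)\,dx=0.
\]
With $\tau=\gamma h^s$, define
\[
\tilde\theta(t)=\theta(t)+\tau\Big\{1-\xi\Big(\frac{T-t}{h}\Big)\Big\}1_{t<T},\qquad
\tilde Q(x)=Q(x-\tau)+\tau q_0\,\xi(x/h)\quad(x\ge0).
\]
This delays both the curve and the first test by $\tau$, except within distance $h$ of $T$ and of $0$. For small $\gamma$, the function $\tilde Q$ is a distribution function with $\tilde Q(0)=0$, and the new model belongs to $\cP\cap\cP'$. Also $\int_{t_0}^3|\tilde\theta-\theta|\ge\tau/2$.

Let $u=T-\Delta$ and $H(x)=F(\theta(x),\theta(x+\Delta))$. Then $H'=-F_1-F_21_{x<u}$ on $[0,T)$. Both $\|\tilde\theta-\theta\|_\infty$ and $\|\tilde q-q\|_1$ are $O(\tau)$. Hence $\E F(\tilde\mu)-\E F(\mu)$ equals
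\[
-\int H'(\tilde Q-Q)\,dx+\tau\int\Big[F_1+F_21_{x<u}\Big\{1-\xi\Big(\frac{u-x}h\Big)\Big\}\Big]q\,dx+O(\tau^2).
\]
Insert $\tilde Q-Q=-\tau q+\tau q_0\xi(x/h)+O(\tau^2)$. The terms without $\xi$ cancel, and we are left with
\begin{equation}\label{eq:cancel}
\tau q_0\int_0^hF_1\,\xi\Big(\frac xh\Big)dx
+\tau\int_0^{u_+}F_2\Big\{q_0\,\xi\Big(\frac xh\Big)-q(x)\,\xi\Big(\frac{u-x}h\Big)\Big\}dx+O(\tau^2).
\end{equation}
If $u\le0$ or $u\ge h$, each copy of $\xi$ that is present is integrated over its whole support, against a function with bounded second derivative. The two vanishing moments make \eqref{eq:cancel} of order $\tau h^3+\tau^2$.

If $0<u<h$, then $q=q_0$ on $[0,u]$, and the expression in braces has integral zero by symmetry. Since $F_1$ and $F_2$ are Lipschitz and $\int\xi=0$, \eqref{eq:cancel} is of order $\tau h^2+\tau^2$.

By \eqref{eq:KL} and the choice of $T$, the divergence between the two samples is at most
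\[
C(n\tau^2h^6+n\tau^4+nh\,\tau^2h^4)\le C\gamma^2.
\]
Here we used $nh^{2s+5}=1$ and $4s\ge2s+5$. For small $\gamma$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point bound then gives a risk of at least $c\tau$.
\end{proof}

\subsection{Choice of $\Delta$}

A protocol is easier to run if it has few retest times. Let $\mathcal R(n,K)$ be the infimum of $\sup_{\cP}\E\Lsh$ over all estimators and all fixed designs with at most $K$ distinct gaps.

\begin{theorem}\label{thm:design}
For all $K\ge1$,
\[
c\big\{n^{-s/(2s+3)}+(K\log^2n)^{-s}\big\}\le\mathcal R(n,K)\le C\big\{n^{-s/(2s+3)}+K^{-s}\big\}.
\]
\end{theorem}

Thus about $n^{1/(2s+3)}$ distinct gaps are sufficient for the optimal shape rate, and this number is necessary up to a factor $\log^2n$. The lower bound uses moment matching, as in uncoupled regression \citep{rigollet}. The matching curves come from the Borsuk--Ulam theorem, a device borrowed from the theory of widths \citep{pinkus}. That theorem states that a continuous map from the sphere $S^N$ to $\mathbb R^N$ takes the same value at some pair of antipodal points.

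\begin{proof}
For the upper bound, let $n'=\min\{n,\lfloor(K/3)^{2s+3}\rfloor\}$. We may assume that $n'$ is large. Put $\ell'=(n')^{-1/(2s+3)}$. There are at most $K$ multiples of $\ell'$ in $(0,3]$. Allocate $n'$ individuals evenly among these gaps, and ignore the others. This design is spread for sample size $n'$, so Theorem \ref{thm:upper} applies.

The first term of the lower bound comes from Theorem \ref{thm:lower}. For the second, let the distinct gaps be $d_1,\ldots,d_K$. Choose $R=\lceil C\log n\rceil$ such that $\sum_{j>R}8^j/j!\le(2n)^{-2}$. Put $N=K(R+1)^2$, and use \eqref{eq:bumps} with $m=2N+1$.

Identify $S^N$ with the polynomials $P$ of degree at most $N$ whose coefficient vector has unit length. At least $N+1$ of the values $P(1),\ldots,P(m)$ are non-zero. By compactness, there is $\rho>0$ such that at least $N+1$ of them have modulus at least $\rho$, for every $P\in S^N$. Let $\omega_j(P)$ be $P(j)/\rho$ clipped to $[-1,1]$. The map $\omega$ is continuous and odd, and $\|\omega(P)\|_1\ge m/2$.

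Apply the Borsuk--Ulam theorem to the $N$ moments
\[
\E\{\theta_{\omega(P)}(X)^i\,\theta_{\omega(P)}(X+d_k)^j\},\qquad0\le i,j\le R,\quad1\le k\le K.
\]
We obtain $\omega$ for which $\theta_\omega$ and $\theta_{-\omega}$ share all these moments. Their values lie in $[0,2]$. Expanding $F_y$ in Hermite polynomials shows that, at each gap, the squared $L^1$ distance between the two densities is at most
\[
\sum_{i,j\ge0}\frac{(\E\mu_1^i\mu_2^j-\E\tilde\mu_1^i\tilde\mu_2^j)^2}{i!\,j!}\le\sum_{i+j>R}\frac{4^{i+j}}{i!\,j!}=\sum_{j>R}\frac{8^j}{j!}\le\frac1{(2n)^2}.
\]
The two samples are therefore within $1/2$ in total variation. By \eqref{eq:sep} and Le Cam's bound, the risk is at least $cm^{-s}\ge c(K\log^2n)^{-s}$.
\end{proof}

This lower bound does not come from a failure of identification. In the family \eqref{eq:bumps}, the first measurement determines the law of $\theta_\omega(X)$. That law determines $\theta_\omega$, because the curve is decreasing and $q$ is known. A design can therefore identify the trajectory and still allow only logarithmic accuracy.

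\section{Discussion}

For the class $\cP$, our results answer both questions of \citet{woodbridge} at the level of rates. Uniform gaps are optimal, as their simulations suggested, and normality can be dropped at no cost. The steady-state time need not be chosen by the analyst, since \eqref{eq:eta} estimates it at rate $n^{-s/(2s+3)}$. Placing the curve on the time axis is strictly harder than finding its shape. In practice, retest times should be varied and should extend beyond recovery.

Several limitations remain. Negative second tests must be recorded, whereas the Israeli data analysed by \citet{woodbridge} contain only positive results. Testing times must be unrelated to an individual's deviation from the mean curve. The outcome may be skewed or bimodal, but our upper bounds require a constant or quadratic variance function, and widely varying individual recovery times may violate this. The exponents depend on the non-zero slope at $T$ and on $q(0)>0$. Proposition \ref{prop:id} gives identifiability under weaker boundary conditions, but no rates. The lower bounds cover gaps chosen in advance, and we have not studied sequential designs. Finally, the estimator uses $(s,L)$ and involves a non-convex minimization. We have not examined its finite-sample behaviour.

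\section*{Appendix I: Proof of Lemma \ref{lem:poly}}

Since $G(0)=0$, we have $M=G'*p$, $V=(G^2)'*p$ and $V'=(G^2)''*p$. These identities give the values at zero and the bound on $V'$. We also have
\[
M=p(0)G+G*p',\qquad V=p(0)G^2+G^2*p'.
\]

For $j=1,2$, write $G^j=P_j+R_j$, where $P_j$ is the Taylor polynomial of degree $\lceil s\rceil-1$ at zero. Extended by zero to negative arguments, $R_j$ has bounded $C^s$ norm. Therefore the $C^s$ norm of $R_j*p'$ on $[0,x]$ is at most $C\int_0^x|p'|\le Cx$. The polynomial $P_j$ is divisible by $u^j$. Hence $P_j*p'$ is a combination of iterated integrals of $p'\in C^{s-2}$ of order at least $j+1$, and it has bounded $C^{s+j-1}$ norm.

Taylor expansion at $u$ now gives the claim for $M$. It also approximates $G^2*p'$ by a polynomial, with error at most
\[
Cx(x-u)^s+C(x-u)^{s+1}\le Cx(x-u)^s.
\]
For the remaining term, let $P$ be the Taylor polynomial of $G$ at $u$, and put $R=G-P$. Then $|G^2-P^2|=|R|\,|2G-R|\le Cx(x-u)^s$. All the polynomials used have bounded coefficients and degree less than $r$. \qed

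\section*{Appendix II: Proof of Lemma \ref{lem:fit}}

For large $n$, each subsample has at least $cnl$ gaps in every subinterval of $[0,3]$ of length $l\ge\ell$. Divide $I$ into $2r+1$ blocks of length $l$, and keep the $r+1$ odd-numbered blocks. From the first $m=\lceil cnl\rceil$ individuals in each of these blocks, form $m$ disjoint groups with one member from each block. In each group, interpolate the responses by a polynomial of degree at most $r$. Let $\Pi$ be the average of the $m$ interpolants.

In the variable $(x-t)/l$, the nodes of a group lie in a fixed interval and are at least one unit apart. The Lagrange basis polynomials therefore have bounded coefficients. Interpolation reproduces $P$, and the groups are independent. So each coefficient of $\Pi-P$ in this variable has mean of modulus at most $C\delta$ and variance at most $C/(nl)$. Differentiating $j$ times in $x$ contributes the factor $l^{-j}$. \qed

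\end{document}
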